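# ADAPTIVE DISTANCE DENOISING IN POLYNOMIAL TIME, WITH NO COMPUTATIONAL GAP IN DOUBLING SPACES

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy pairwise observations determine latent distances to accuracy $r$ once $sn\phi(r)r^2\gtrsim\log n$, where $s$ is the observation rate and $\phi(r)$ is a lower bound on the mass of a ball. Known algorithms for metric measure spaces reach this threshold in time exponential in $1/(sr^2)$, and they must be given $\phi$ and the link constants. We give a polynomial-time algorithm that needs neither. It applies to arbitrary points in an arbitrary metric space and resolves each point at a scale set by that point's own neighborhoods. Its only loss against the statistical threshold is a local covering number, so it attains the threshold in every doubling space. For such spaces, a second algorithm extracts all clusters from $O(n\log n/(sr^2))$ pairs in time $O(n\log^2n/(sr^2))$. Lower bounds on one fixed doubling space show that both the resolution and the number of pairs are optimal up to constants.

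## 1 Introduction

A single noisy measurement says little about the distance between two hidden points. Averaging over their neighbors removes the noise, but the neighbors must first be found.

The paper *Latent distance denoising in metric measure spaces* (Anonymous, 2026), cited below as LDD, finds them under a lower mass bound $\mu(B(x,r))\ge\phi(r)$. When $sn\phi(r)r^2\gtrsim\log^2n$, its main theorem gives every vertex $v$ a set with

$$v\in U_v,\qquad X_{U_v}\subseteq B(X_v,Cr),\qquad |U_v|\ge c\,n\phi(r),\tag{1}$$

in time $\exp\{C\log^2(1/\phi(r))/(sr^2)\}\,n\log^2n$. Huang et al. (2026b) prove such a theorem at the sharp threshold $\log n$, also by exhaustive search. For $\phi(r)=r^\alpha$ and $s=1$, both time bounds are exponential in a power of $n$ at the best resolution.

**Central question.** Which geometric feature makes fine resolution expensive, and how quickly can the statistical threshold be reached when that feature is absent?

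**Contributions.** We bound the price of efficiency by *crowding*: the number of small sets needed to cover most of a slightly larger ball.

1. **Every point gets its own resolution.** One polynomial-time algorithm gives a pointwise guarantee with no assumption on the space or on how the points were chosen. It knows no mass profile, link constant, or target radius. This addresses Open Question 1 of LDD.
2. **Doubling spaces have no statistical–computational gap.** Crowding is bounded in these spaces. They include all bounded subsets of Euclidean space and of the Heisenberg group, finite metric graphs, and Ahlfors-regular fractals.
3. **The exponential factor becomes $1/(sr^2)$.** In a doubling space, (1) is attained in time $O(n\log^2n/(sr^2))$ all the way down to the threshold. This answers Question 1 of Huang et al. (2026b), on efficiency beyond fixed accuracy.
4. **These bounds are sharp.** Neither the resolution nor the number of pairs read can be improved by more than a constant. The time is optimal up to one logarithm.

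**Paper organization.** Section 2 sets up the model, Section 3 states the results, and Section 4 outlines the constructions. Sections 5 and 6 cover earlier work and remaining questions. The appendices contain the exact procedures and all proofs.

## 2 Problem formulation and local resolution

### 2.1 Observation model

Let $V=[n]$, and let $X_1,\dots,X_n$ be any points of a metric space $(\mathcal M,d)$. If they are random, we condition on them. For each unordered pair we observe

$$Z_{uv}=\chi_{uv}\widetilde Z_{uv},\qquad \chi_{uv}\sim\operatorname{Bernoulli}(s),\qquad \mathbb E\widetilde Z_{uv}=P_{uv}:=p(d(X_u,X_v)),$$

where all the $\chi_{uv}$ and $\widetilde Z_{uv}$ are independent. As in LDD, the link $p$ is non-increasing and

$$\ell_p|x-y|\le|p(x)-p(y)|\le L_p|x-y|,\qquad x,y\in[0,r_p].$$

We choose units so that $|p|\le1/2$ and $\mathbb Ee^{|\widetilde Z_{uv}|}\le2$. A bounded link with subgaussian noise satisfies this after division by a constant. That constant and $s$ are taken as known.

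The confidence parameter $\lambda\ge\log n$ is arbitrary. The choice $\lambda=\log^2n$ gives the success probability $1-n^{-\omega(1)}$ used in LDD. Running times count arithmetic operations.

### 2.2 The truncated metric

Put

$$\delta(u,v)=\ell_p\min\{d(X_u,X_v),r_p\},\qquad \Delta_{uv}=p(0)-P_{uv},\qquad \kappa=\Big\lceil\max\Big\{\frac{L_p}{\ell_p},\frac2{\ell_pr_p}\Big\}\Big\rceil.$$

Then $\delta$ is a pseudometric and $\kappa\ge2$. Treating distances below and above $r_p$ separately gives, for all pairs,

$$\delta\le\Delta\le\min\{1,\kappa\delta\}.\tag{2}$$

Call $(v,w)$ *regular* if $d(X_v,X_w)\le r_p/2$. If $p$ is $L_p$-Lipschitz on the whole distance range, call every pair regular. A regular pair satisfies

$$|P_{uw}-P_{vw}|\le\kappa\,\delta(u,v)\qquad\text{for all }u.\tag{3}$$

Indeed, the Lipschitz bound applies if $d(X_u,X_v)\le r_p/2$, and otherwise the right side is at least $1$.

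Diameters of vertex sets refer to $\delta$. Unless stated otherwise, constants $c,C$ depend only on $\kappa$, and $n$ exceeds such a constant.

### 2.3 Population and crowding

A *scale* is a number in $\{1,\frac12,\frac14,\dots\}$. Write

$$B_v(t)=\{u:\delta(u,v)\le t\},\qquad N_v(t)=|B_v(t)|,\qquad K=600\kappa^4.$$

**Definition 2.1 (Crowding).** The number $\Lambda_v(t)$ is the least integer $\Lambda\ge1$ such that $\Lambda$ sets of diameter at most $2t$ cover all but at most $\Lambda N_v(t)$ vertices of $B_v(Kt)$.

For $D\ge2$, a space is *$D$-doubling* if, for every $t>0$, each set of diameter at most $2t$ is a union of at most $D$ sets of diameter at most $t$. The definition gives

$$\Lambda_v(t)\le\frac{N_v(Kt)}{N_v(t)}\ \text{ always},\qquad \Lambda_v(t)\le D^{\lceil\log_2K\rceil}\ \text{ if }(V,\delta)\text{ is }D\text{-doubling}.\tag{4}$$

**Definition 2.2 (Local resolution).** Let $C_1$ be the absolute constant fixed in Appendix A. Define $\rho_v$ as the smallest scale $r$ such that

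$$sN_v(t)\,t^2\ge C_1\lambda\,\Lambda_v(t)\qquad\text{for every scale }t\ge r.\tag{5}$$

Define $\rho_v^*$ in the same way with $\Lambda_v(t)$ replaced by $1$. Either number is infinite if no scale qualifies.

Thus $\rho_v^*$ is the bias–variance scale at $v$, computed from the actual population near $v$.

## 3 Guarantees and their limits

### 3.1 Upper bounds: adaptive and fast extraction

**Theorem 3.1 (Adaptive cluster extraction).** There is a polynomial-time algorithm whose only inputs are $Z$, $s$ and $\lambda$. It returns nested sets $(U_v(r))_{r>0}$ and numbers $\widehat P_{vw}$ such that, with probability at least $1-e^{-\lambda}$:

1. For every $v$ and every $r\ge C\rho_v$,
$$B_v\big(r/(2\kappa)\big)\subseteq U_v(r)\subseteq B_v(2r).$$
2. For every regular pair,
$$|\widehat P_{vw}-P_{vw}|\le C\min\{\rho_v,\rho_w\}.$$

An exhaustive variant with the same inputs satisfies both statements with $\rho^*$ in place of $\rho$.

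A sparse or crowded region therefore does no harm elsewhere. One well-resolved endpoint is enough to estimate a link value.

**Theorem 3.2 (Fast cluster extraction).** Suppose $(V,\delta)$ is $D$-doubling. Given $s,\lambda,\kappa,D$ and a scale $r\le1/2$, there is an algorithm that reads at most $D^Cn\lambda/(sr^2)$ entries of $Z$ and runs in time

$$D^{C\log D}\,\frac{n\lambda^2}{sr^2}.$$

With probability at least $1-e^{-\lambda}$, every $v$ with $sN_v(r)r^2\ge D^C\lambda$ receives a pointer to a set $U_v$ satisfying

$$v\in U_v\subseteq B_v(Cr),\qquad |U_v|\ge N_v(r)/2.$$

On the same event, for any such $v$ and any regular pair $(v,w)$, the value $P_{vw}$ can be estimated to within $Cr$ in further time $D^C\lambda/(sr^2)$.

The cluster conclusions of both theorems use the link only through (2). They therefore also cover $p(0)-p(t)\asymp\min\{t,r_p\}^\gamma$ for $0<\gamma\le1$, with $\delta$ a multiple of $\min\{d,r_p\}^\gamma$.

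### 3.2 Consequences for sampled points

In this subsection the points are independent with law $\mu$. Constants may also depend on the link and on the geometric constants in the hypotheses.

**Corollary 3.3 (The statistical threshold is attained efficiently).** Let $\mathcal M$ be bounded and doubling, and let $r\le c$. Suppose $\mu(B(x,r))\ge\phi(r)$ on the support of $\mu$, and

$$sn\phi(r)r^2\ge C\lambda.$$

With probability at least $1-2e^{-\lambda}$, either algorithm yields sets satisfying (1) for all $v$. The second takes time $Cn\lambda^2/(sr^2)$. If $p$ is known, each distance up to $r_p/2$ is recovered to within $Cr$, and every distance is so recovered when $r_p\ge\operatorname{diam}\mathcal M$.

Without doubling, the exhaustive variant has the same statistical guarantees.

Beyond doubling spaces, Theorem 3.1 converts volume growth into rates.

**Proposition 3.4 (Volume growth).**

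1. Suppose $ct^\alpha\le\mu(B(x,t))\le Ct^\beta$ on the support for $t\le1$, where $0\le\beta\le\alpha$. If a scale $r$ satisfies $snr^{2\alpha-\beta+2}\ge C\lambda$, then $\max_v\rho_v\le r$ with probability at least $1-e^{-\lambda}$.
2. Suppose only that $\mu(B(x,t))\ge ct^\alpha$ for $t\le1$ at one point $x$, and fix $X_1=x$. There is a set $J_x\subseteq\mathbb N$ of lower density at least $2/(\alpha+2)$, independent of $n$ and $s$, with the following property. If $r=2^{-j}$ with $j\in J_x$ and $snr^{\alpha+2}\ge C\lambda$, then $\rho_1\le r$ with probability at least $1-e^{-\lambda}$.

So even under lower mass alone, polynomial time reaches the resolution of exhaustive search at each point along a positive proportion of scales.

**Table 1:** Bounds under lower mass $\phi(r)\asymp r^\alpha$, with logarithms omitted.

| Result | Further assumption | Error $r$ | Time |
|---|---|---|---|
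| LDD; Huang et al. (2026b) | none | $(sn)^{-1/(\alpha+2)}$ | $n\exp\{C/(sr^2)\}$ |
| Fefferman et al. (2025) | geodesic, witness condition, $s\asymp1$ | $n^{-1/(2\alpha+2)}$ | polynomial |
| Theorem 3.1 | upper mass $r^\beta$, $\beta\ge0$ | $(sn)^{-1/(2\alpha-\beta+2)}$ | polynomial |
| Theorem 3.2 | doubling | $(sn)^{-1/(\alpha+2)}$ | $n/(sr^2)$ |

### 3.3 Matching lower bounds

Fix $\alpha>0$. Give $\mathcal M_\alpha=\{0,1\}^{\mathbb N}$ the uniform measure and the metric $d(x,y)=2^{-j/\alpha}$, where $j$ is the length of the common prefix of $x$ and $y$. This space is doubling, with $\phi(r)\asymp r^\alpha$. Sample the points independently, and take Bernoulli observations with $p(t)=\frac12-\frac t4$ on $[0,1]$.

**Theorem 3.5 (Resolution and query lower bounds).** Let $n>16$ and $r=2^{-j/\alpha}$ for an integer $j\ge0$. Suppose an adaptive algorithm reads $R$ pairs in expectation. Suppose that, with probability at least $1/3$, it finds for every $v$ a vertex $\pi(v)\ne v$ with $d(X_v,X_{\pi(v)})<r$. Then

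$$snr^{\alpha+2}\ge\log\frac n{16},\qquad R\ge\frac n{2sr^2}\log\frac n{16}.$$

If $nr^\alpha\ge8\log n$, the same bounds hold for any algorithm that, with probability at least $1/2$, estimates all distances with error below $(1-2^{-1/\alpha})r/2$.

Clusters of size at least two and radius below $r$ provide such partners. Hence, for $\lambda=\log n$, the threshold in Corollary 3.3 and the number of entries read in Theorem 3.2 are optimal up to constants.

We do not prove that the crowding factor is necessary. For $k$ equal groups at mutual distance $4t$, it equals $\lceil k/2\rceil$, and (5) becomes $snt^2\gtrsim k^2\log n$. Up to the logarithm this is the Kesten–Stigum condition, for which there is low-degree evidence of necessity when $k\ll\sqrt n$ (Luo & Gao, 2024; Chin et al., 2025).

## 4 Constructions and proof logic

### 4.1 Convex search inside a window

A *probe* at scale $t$ is a set of at least order $\lambda/(st^2)$ vertices whose average internal distance is $O(t)$. To find one in a window $W$, we fit a matrix that obeys a relaxed triangle inequality and matches the data in a semidefinite norm. Both constraints are convex. A nearest-neighbor set of the fitted matrix is a probe, provided $W$ contains $k$ nearby vertices with $sk^2t^2\gtrsim\lambda|W|$.

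### 4.2 Zooming and peeling

Taking $W=V$ would lose a factor $n/k$, so we use a probe at scale $2t$ to cut out the window for scale $t$. A heavy neighborhood in that window can still hide a light one. We therefore repeatedly find a largest probe and delete its surroundings. A counting argument shows that the neighborhood of $v$ is reached within $66\Lambda_v(t)$ steps.

The radius constant of a new probe does not depend on the width of its window. Errors therefore do not accumulate across scales.

### 4.3 Selection without parameters

We pool the probes obtained from all guesses of $p(0)$ and $\kappa$. Each vertex then uses unused edges to choose the probe with the best lower confidence bound on similarity. This rule needs neither parameter, and wrong guesses only add candidates.

### 4.4 Buffers and running time

In a doubling space, a window already contains a probe once it holds a large constant multiple of $\lambda/(st^2)$ vertices. The fast algorithm routes vertices through existing probes and collects unmatched ones in a buffer of this size. A full buffer yields a new probe and is then retired. A packing bound shows that no well-populated ball is used up.

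## 5 Relation to prior work

The closest works are LDD and Huang et al. (2026b). From them we take the model, the internal-average criterion, pruning by cross-averages, and evaluation on fresh edges. Our exhaustive variant is essentially their search followed by our selection rule. Huang et al. (2026b) also prove a sharp statistical lower bound, using equilateral spaces with about $1/\phi(r)$ points. Those spaces are not uniformly doubling, which is why Theorem 3.5 is needed.

Fefferman et al. (2025) give a polynomial-time method for geodesic spaces in which a fixed fraction of the points witnesses each distance. For Riemannian manifolds, Huang et al. (2025; 2026a) obtain the rates $n^{-1/(\alpha+2)}$ and $n^{-2/(\alpha+5)}$. We do not improve the latter, and Theorem 3.5 shows that for $\alpha>1$ it cannot extend to all doubling spaces.

Several tools come from elsewhere:

- Guédon & Vershynin (2016) control random-graph noise through Grothendieck's inequality.
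- Peeling large clusters is due to Ailon et al. (2013). Our count of the steps resembles the outlier argument of Charikar et al. (2001).
- The routing structure is a navigating net (Krauthgamer & Lee, 2004). Mason et al. (2021) build noisy cover trees when a pair can be measured repeatedly, which is impossible here.
- Clustering a small sample and classifying the rest appears in Krishnamurthy et al. (2012) and Mazumdar & Saha (2017).
- Lemma E.1 combines weak regularity (Frieze & Kannan, 1999; Trevisan et al., 2009) with exhaustive sampling (Arora et al., 1999).
- The proof of Proposition 3.4(2) is a form of Pliss's lemma. That of Theorem 3.5 uses the change of measure familiar from bandit lower bounds.

## 6 Open questions

1. Can the product $\lambda\Lambda_v(t)$ in (5) be replaced by the sum $\lambda+\Lambda_v(t)$?
2. Can the time in Theorem 3.2 be made polynomial in $D$ and linear in $\lambda$? Our constants are large, and we make no claim of practicality.

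## A Notation and probability tools

**Appendix organization.** Appendices B–D prove Theorem 3.1, and Appendix E proves Theorem 3.2. Appendix F treats sampled points, and Appendix G proves the lower bound.

### A.1 Averages and constants

Let $Y=Z/s$, with $Y_{uu}=0$ and $P_{uu}=p(0)$. For a matrix $M$, write $M(S,T)$ for its average over $S\times T$, diagonal entries included. We identify a vertex with its singleton. Averaging the triangle inequality gives

$$\delta(S,T)\le\delta(S,S')+\delta(S',T).$$

Every nonempty $T$ has a *center* $z_T\in T$ with $\delta(z_T,T)\le\delta(T,T)$.

For a large absolute constant $C_0$, set

$$h=\lceil C_0\lambda/s\rceil,\qquad b_t=h/t^2,\qquad C_1=2200C_0,\qquad a=16\kappa^2,\qquad A=100\kappa^3.$$

Then $K=6\kappa A$, and (5) implies $N_v(t)\ge1100\Lambda_v(t)b_t$. Only scales with $b_t\le n$ are used. A *probe at scale $t$* is a set $T$ with $|T|\ge b_t$ and $\Delta(T,T)\le at$.

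Both algorithms assign the vertices independently and uniformly to three blocks $V_1,V_2,V_3$. There are at most $n^2$ distinct balls. By Hoeffding's inequality, with probability at least $1-e^{-5\lambda}$,

$$|B_v(t)\cap V_i|\ge N_v(t)/4\qquad\text{for all }i,v,t\text{ with }N_v(t)\ge h.\tag{6}$$

We condition on a partition satisfying (6). Each construction is run once per block, and $V_\circ$ denotes the block in use.

### A.2 Concentration for fixed sets

**Lemma A.1 (Bernstein bounds).** Let $\xi=Y-P$. For an absolute $c>0$ and fixed weights $w_e$ on unordered pairs,

$$\Pr\Big\{\Big|\sum_ew_e\xi_e\Big|>z\Big\}\le2\exp\Big(-cs\min\Big\{\frac{z^2}{\|w\|_2^2},\frac z{\|w\|_\infty}\Big\}\Big).\tag{7}$$

For a fixed set $W$ and $1\le z\le|W|$,

$$\Pr\{\|\xi_{W\times W}\|_{\rm op}>z\}\le2|W|\exp(-csz^2/|W|).\tag{8}$$

*Proof.* The normalization gives $\mathbb E|\widetilde Z_e|^j\le j!$. Hence

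$$\mathbb E|\xi_e|^j\le2^jj!\,s^{1-j}=\frac{j!}2\cdot\frac8s\Big(\frac2s\Big)^{j-2},\qquad j\ge2.$$

We use Tropp (2012, Theorem 6.2). If independent centered symmetric $N\times N$ matrices satisfy $\mathbb EH_e^j\preceq\frac{j!}2L^{j-2}\Sigma_e$ for all $j\ge2$, with $\Sigma_e\succeq0$, then

$$\Pr\Big\{\lambda_{\max}\Big(\sum_eH_e\Big)\ge z\Big\}\le N\exp\Big(-\frac{z^2}{2\|\sum_e\Sigma_e\|_{\rm op}+2Lz}\Big).$$

The case $N=1$ gives (7). For (8), take $H_{uv}=\pm\xi_{uv}(e_ue_v^\top+e_ve_u^\top)$, with $L=2/s$ and $\Sigma_{uv}=(8/s)(e_ue_u^\top+e_ve_v^\top)$. The diagonal of $\xi$ has norm at most $1/2\le z/2$. □

### A.3 Concentration over all windows

For an integer $1\le k\le|W|$, define

$$\|M\|_{W,k}=\frac1{k^2}\max\sum_{u,v\in W}M_{uv}\langle x_u,y_v\rangle.$$

The maximum is over Euclidean vectors of length at most one with $\sum_u\|x_u\|^2\le k$ and $\sum_v\|y_v\|^2\le k$. It is the value of a semidefinite program. Scaled indicators and the Cauchy–Schwarz inequality give

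$$|M(S,T)|\le\|M\|_{W,k}\le\frac{|W|}k\max_{u,v}|M_{uv}|\qquad(S,T\subseteq W,\ |S|,|T|\ge k).\tag{9}$$

Call $(W,k,t)$ *admissible* if $k\le|W|$ and $b_t|W|\le2k^2$. This forces $k\ge b_t/2$.

**Lemma A.2 (Uniform window bound).** With probability at least $1-e^{-5\lambda}$, every admissible triple satisfies $\|\xi\|_{W,k}\le t/2$.

*Proof.* Grothendieck's inequality states that, for a real matrix $M$ and vectors in the unit ball, $\sum M_{uv}\langle x_u,y_v\rangle$ is at most twice the maximum of the same sum over scalars $x_u,y_v\in\{\pm1\}$. Apply it to the matrix with entries $\|x_u\|\,\xi_{uv}\,\|y_v\|$. This gives

$$k^2\|\xi\|_{W,k}\le2\max_{x,y\in\mathcal K}x^\top\xi y,\qquad \mathcal K=\{x\in[-1,1]^W:\|x\|_2^2\le k\}.$$

The symmetric convex body $\mathcal K$ has a $1/4$-net of size at most $9^{|W|}$ in its own norm. Restricting the maximum to this net loses at most another factor $2$.

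Fix net points $x,y$. The diagonal contributes at most $k/2\le k^2t/16$. The off-diagonal weights $x_uy_v+x_vy_u$ are bounded by $2$, and their squares sum to at most $2k^2$. By (7), the off-diagonal part exceeds $k^2t/16$ with probability at most

$$2e^{-csk^2t^2}\le2e^{-csh|W|/2}.$$

For $|W|=N$ there are at most $n^2(81n)^N$ choices of $W,k,t,x,y$. Since $sh\ge C_0\lambda$, a union bound completes the proof. □

## B Probes from a convex program

Appendices B and C are deterministic on the event of Lemma A.2. They use $\kappa$ and a number $q$ with $|q-p(0)|\le1/n$. Appendix D removes both inputs.

Put $G_{uv}=q-Y_{uv}$. By (9), every admissible triple satisfies

$$\|G-\Delta\|_{W,k}\le t/2+1/k\le t.\tag{10}$$

If $|S|=|T|=b_t$, then $(S\cup T,b_t,t)$ is admissible. Averaging over subsets of this size gives

$$|(G-\Delta)(S,T)|\le t\qquad\text{whenever }|S|,|T|\ge b_t.\tag{11}$$

For a probe $T$ at scale $t$, call $u$ *exceptional* if $|(G-\Delta)(u,T)|>t$. Applying (11) to each sign shows that fewer than $2b_t$ vertices are exceptional.

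Call $T$ *tight* if $|T|\ge b_t$ and $G(T,T)\le15\kappa^2t$. This property is observable, and by (11) a tight set is a probe.

**Lemma B.1 (Convex search).** Let $(W,k,t)$ be admissible, with $k\ge b_t$. If $W$ contains a $k$-set $S$ of diameter at most $2t$, then a polynomial-time search finds a tight $k$-subset of $W$.

*Proof.* We look for a symmetric $M\in[0,2]^{W\times W}$ such that

$$M_{uw}\le\kappa(M_{uv}+M_{vw})\quad(u,v,w\in W),\qquad \|M-G\|_{W,k}\le3t.\tag{12}$$

Consider the cube of symmetric matrices for which all entries of $M-\Delta$ lie in $[t/(2n),t/n]$. By (2), its members satisfy the linear constraints. By (9) and (10), they satisfy $\|M-G\|_{W,k}\le2t$.

Given a trial matrix, check the linear constraints and solve the semidefinite program to accuracy $t$. This either certifies (12) or produces a hyperplane separating the trial matrix from the cube. The ellipsoid method therefore finds a solution of (12) in polynomial time (Grötschel et al., 1988).

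The solution has $\|M-\Delta\|_{W,k}\le4t$, so $M(S,S)\le2\kappa t+4t\le6\kappa t$. Some $v\in S$ thus has $M(v,S)\le6\kappa t$. Let $T$ index the $k$ smallest entries of row $v$. Then $M(v,T)\le6\kappa t$, and (12) yields

$$G(T,T)\le M(T,T)+3t\le2\kappa M(v,T)+3t\le15\kappa^2t.$$

The search tries every row and returns a tight set. □

On inputs that violate the hypotheses, the search is stopped after the same polynomial time and may return nothing.

## C Coarse-to-fine probe families

### C.1 Observable procedure

We build a family $\mathcal T_t$ of subsets of $V_\circ$ for each scale $t=1,\frac12,\dots$ with $b_t\le n$.

1. **Windows.** For $t=1$, use the single window $V_\circ$. Otherwise, for each $T_0\in\mathcal T_{2t}$, form
$$W=\{u\in V_\circ:G(u,T_0)\le3\kappa At\}.$$
2. **Peeling.** Treat each window separately. Run Lemma B.1 for all admissible $k\ge b_t$. If no tight set is found, stop. Otherwise record a largest tight set $T$ found, delete from $W$ every $u$ with $G(u,T)\le3\kappa at$, and repeat.
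3. **Pruning.** Scan all recorded sets. Add $T$ to $\mathcal T_t$ if $G(T,T')>3\kappa at$ for every $T'$ already added. Keep at most $n$ sets.

By tightness, each peeling step deletes at least one member of $T$. The procedure therefore takes polynomial time on every input. It reads only pairs inside $V_\circ$.

### C.2 Preservation of coverage

**Lemma C.1 (Pruning).** For every recorded $T$, some $T'\in\mathcal T_t$ has $\delta(T,T')\le(3\kappa a+1)t$.

*Proof.* Two probes with the same center satisfy $\delta(T,T')\le2at$, and hence $G(T,T')\le(2\kappa a+1)t$. Sets passing the pruning test thus have distinct centers, so the cap of $n$ excludes none of them. If $T$ is kept, take $T'=T$. Otherwise apply (11) to the set that blocked $T$. □

**Lemma C.2 (Peeling).** Suppose $N_v(t)\ge1100\Lambda_v(t)b_t$. Suppose also that $t=1$, or that some $T_0\in\mathcal T_{2t}$ has $\delta(v,T_0)\le2At$. Then some recorded $T$ has $\delta(v,T)\le(3\kappa a+2)t$.

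*Proof.* Write $N=N_v(t)$, $\Lambda=\Lambda_v(t)$ and $b=b_t$.

**The initial window.** Let $W$ be the window of $T_0$, and let $u\in V_\circ$ be non-exceptional for $T_0$. If $u\in B_v(t)$, then

$$G(u,T_0)\le\kappa(2A+1)t+2t\le3\kappa At,$$

so $u\in W$. If $u\in W$, then $\delta(u,v)\le(3\kappa A+2+2A)t\le Kt$.

By (6), $W$ therefore contains at least $N/4-2b$ vertices of $B_v(t)$, and fewer than $2b$ vertices outside $B_v(Kt)$. Both facts are immediate when $t=1$. By Definition 2.1, there are sets $F_1,\dots,F_\Lambda$ of diameter at most $2t$ that cover all but at most $\Lambda N+2b$ vertices of $W$.

Assume, for a contradiction, that every set recorded from this window has $\delta(v,T)>(3\kappa a+2)t$.

**At least $66\Lambda$ steps occur.** A deleted non-exceptional vertex has $\delta(u,T)\le(3\kappa a+1)t$, so it is not in $B_v(t)$. Each step thus deletes fewer than $2b$ vertices of $B_v(t)$. As long as fewer than $66\Lambda$ steps have occurred,

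$$|W\cap B_v(t)|\ge N/4-132\Lambda b\ge N/8.$$

At such a time, let $k$ be the largest size of a subset of $W$ with diameter at most $2t$. Then

$$k\ge N/8\ge100\Lambda b,\qquad |W|\le\Lambda k+2\Lambda N\le17\Lambda k.$$

Hence $b|W|\le2k^2$, and Lemma B.1 applies. Another step occurs, and it records a set of size at least $N/8$.

**At most $65\Lambda$ such steps can occur.** Define the *core* of a recorded set $T$ as $\{u\in T:\delta(u,T)\le2at\}$. By Markov's inequality it has at least $|T|/2\ge N/16$ members. A non-exceptional vertex within $2t$ of the core satisfies

$$G(u,T)\le\kappa(2a+2)t+t\le3\kappa at,$$

and is deleted.

Call $F_l$ *closed* once a core has met it, and *open* before that. After the step that closes it, fewer than $2b$ of its vertices remain in $W$. Call a vertex of the current window *stray* if it lies in no open $F_l$. The number of vertices that are stray at the start of some step is at most

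$$\Lambda N+2b+2b\Lambda\le2\Lambda N.$$

At most $\Lambda$ steps close a set. In any other step the whole core is stray, so at least $N/16-2b\ge N/32$ stray vertices are deleted. There are at most $64\Lambda$ such steps. This is the required contradiction. □

**Proposition C.3 (Coverage).** For every $v$ and every scale $t\ge\rho_v$, some $T\in\mathcal T_t$ has $\delta(v,T)\le At$.

*Proof.* Use induction from $t=1$. Lemmas C.2 and C.1 give a kept set $T$ with $\delta(v,T)\le(6\kappa a+3)t\le At$. □

The exhaustive variant records every tight subset of $V_\circ$ and then prunes. For $t\ge\rho_v^*$, the set $B_v(t)\cap V_\circ$ is tight by (6) and (11). Lemma C.1 then gives Proposition C.3 with $\rho_v^*$ in place of $\rho_v$.

## D From probes to distances: proof of Theorem 3.1

**Pooling.** Run Appendix C for every guess $q\in n^{-1}\mathbb Z\cap[-1,1]$ and every guess $\kappa\in[n]$. Let $\mathcal T$ be the union of all resulting families in the block $V_\circ$. It has at most $n^5$ members, each of size at least $h$. One guess is correct, so $\mathcal T$ contains the sets given by Proposition C.3.

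Put $\eta(T)=\sqrt{h/|T|}\le1$. The family $\mathcal T$ is independent of the edges leaving $V_\circ$. By (7) and a union bound, with probability at least $1-e^{-5\lambda}$, all three blocks satisfy

$$|Y(w,T)-P(w,T)|\le\eta(T)\qquad(w\notin V_\circ,\ T\in\mathcal T).\tag{13}$$

**Selection.** For $v\notin V_\circ$, let $T_v\in\mathcal T$ maximize $Y(v,T)-2\eta(T)$, and let $\sigma_v$ be the maximum. By (13),

$$\Delta(v,T_v)+\eta(T_v)\le p(0)-\sigma_v\le\min_{T\in\mathcal T}\{\Delta(v,T)+3\eta(T)\}\le(\kappa A+3)\rho_v=:\varepsilon_v.\tag{14}$$

The last inequality uses Proposition C.3 at $t=\rho_v$. If $\mathcal T$ is empty, all $\rho_v$ are infinite and any output is acceptable.

For each pair $(v,w)$, fix a block containing neither vertex, and use the selections made in that block.

**Clusters.** Define

$$\widehat\Delta(v,w)=Y(v,T_v)-Y(w,T_v),\qquad U_v(r)=\{w:\widehat\Delta(v,w)\le r\}.$$

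By (13), $\widehat\Delta(v,w)$ is within $2\eta(T_v)$ of $\Delta(w,T_v)-\Delta(v,T_v)$. By (2),

$$\delta(v,w)-\Delta(v,T_v)\le\Delta(w,T_v)\le\kappa\delta(v,w)+\kappa\Delta(v,T_v).$$

Together with (14) and $\kappa\ge2$, this gives

$$\delta(v,w)-2\varepsilon_v\le\widehat\Delta(v,w)\le\kappa\delta(v,w)+\kappa\varepsilon_v.$$

Both inclusions in part 1 follow for $r\ge2\kappa\varepsilon_v$.

**Link values.** Order the pair so that $\sigma_v\ge\sigma_w$, and set $\widehat P_{vw}=Y(w,T_v)$. For a regular pair, (3), (13) and (14) give

$$|\widehat P_{vw}-P_{vw}|\le\eta(T_v)+\kappa\delta(v,T_v)\le\kappa\big(p(0)-\sigma_v\big)\le\kappa\min\{\varepsilon_v,\varepsilon_w\}.$$

The events (6), (13) and that of Lemma A.2 fail with total probability below $e^{-\lambda}$. The proof for the exhaustive variant is identical. □

## E Fast extraction in doubling spaces

Let $\Gamma=D^{\lceil\log_2(26\kappa^2A)\rceil}$, taking $D$ to be an integer. Every set of diameter at most $26\kappa^2At$ is a union of at most $\Gamma$ sets of diameter at most $t$.

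### E.1 Searching one buffer

**Lemma E.1 (Buffer search).** Let $k=\Gamma b_t$. Suppose $|W|=\Gamma k$, the diameter of $W$ is at most $4At$, and $\|\xi_{W\times W}\|_{\rm op}\le kt/2$. A randomized search, reading only pairs in $W$, takes time $\Gamma^{C\log\Gamma}\lambda|W|^2$. With probability at least $1-e^{-10\lambda}$, it returns a $k$-set $T\subseteq W$ with $\Delta(T,T)\le at$.

*Proof.* Restrict all matrices to $W$. By the choice of $\Gamma$, some $k$-set $S\subseteq W$ has diameter at most $t$. Put $H=4\kappa A+1$. Every entry of $P$ lies in the observable interval

$$I=[Y(W,W)-Ht,\ Y(W,W)+Ht].$$

**Stage 1: a bounded approximation.** Start with the constant matrix $Q=Y(W,W)$. Find unit vectors $x,y$ with $x^\top(Y-Q)y\ge\frac12\|Y-Q\|_{\rm op}$. From a Gaussian start, $O(\lambda)$ power iterations achieve this with failure probability at most $e^{-20\lambda}$.

If $x^\top(Y-Q)y\le2kt$, stop. Otherwise add $kt\,xy^\top$ to $Q$, clip all entries to $I$, and repeat.

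At an update, $x^\top(P-Q)y\ge kt$. The addition therefore decreases $\|P-Q\|_F^2$ by at least $k^2t^2$, and clipping cannot increase it. Its initial value is at most $(\Gamma kHt)^2$, so there are at most $\Gamma^2H^2\le n^2$ updates. At termination $\|P-Q\|_{\rm op}\le5kt$. Averages of $P$ and $Q$ over a product of two $k$-sets then differ by at most $5t$.

**Stage 2: random seeds.** Draw $m=\lceil2H^2\log(4\Gamma)\rceil$ independent uniform vertices $u_1,\dots,u_m$ of $W$. Let $T$ consist of the $k$ vertices with the largest values of $f(v)=m^{-1}\sum_iQ_{vu_i}$.

With probability $\Gamma^{-m}$ all seeds lie in $S$. Condition on this event, and put

$$\zeta(v)=|f(v)-Q(v,S)|,\qquad \theta=m/(H^2t).$$

Hoeffding's lemma gives $\mathbb Ee^{\theta\zeta(v)}\le2e^{m/(2H^2)}$. By Markov's inequality, with probability at least $1/2$,

$$\frac1k\sum_{v\in W}e^{\theta\zeta(v)}\le4\Gamma e^{m/(2H^2)}\le e^{\theta t}.$$

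By Jensen's inequality, $\zeta$ then has average at most $t$ on every $k$-set. The choice of $T$ gives $Q(T,S)\ge Q(S,S)-2t$, so $\Delta(T,S)\le\Delta(S,S)+12t\le(\kappa+12)t$. Consequently

$$\Delta(T,T)\le2\kappa\Delta(T,S)\le14\kappa^2t.$$

Repeat Stage 2 independently $\lceil40\lambda\Gamma^m\rceil$ times, and return the set with the largest $Y(T,T)$. Every $k$-set has $|\xi(T,T)|\le t/2$, so this selection costs at most $t$. Each power iteration and each trial takes time $O(m|W|^2)$, which proves the time bound. □

### E.2 Observable procedure

All vertices start *active*, and only vertices of $V_\circ$ are ever retired. For a probe $T$ at scale $t$ and an active vertex $u$, put $g(u,T)=Y(T,T)-Y(u,T)$. Say that $T$ *accepts* $u$ if $g\le4\kappa at$, and that $T$ is *near* $u$ if $g\le4\kappa^2At$.

Every active $u$ keeps a list $\mathcal L_t(u)$ of probes. Every active vertex of $V_\circ$ also has a *home*, which is a probe that accepts it. At scale $1$, the set $V_\circ$ serves as a formal root. It accepts and is near every vertex by convention, without any test, and it is the only member of each $\mathcal L_1(u)$.

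For $t=\frac12,\dots,r$, put $k=\Gamma b_t$. Process the probes $T_0$ of scale $2t$ one at a time, each starting with an empty buffer.

1. **Routing.** Take in turn each active $u$ with home $T_0$. Test it against the existing children of members of $\mathcal L_{2t}(u)$. If one accepts $u$, make it the new home. Otherwise put $u$ in the buffer.
2. **Creation.** Whenever the buffer reaches size $\Gamma k$, apply Lemma E.1. Make the output $T$ a child of $T_0$ and store $Y(T,T)$. Retire all buffer vertices and empty the buffer.
3. **Remainder.** After the last vertex with home $T_0$, retire whatever remains in the buffer.

When the scale is finished, define $\mathcal L_t(u)$, for each active $u\in V$, as the set of children of members of $\mathcal L_{2t}(u)$ that are near $u$.

### E.3 Independence and geometric invariants

Between calls to Lemma E.1, no pair of two active vertices has been read. When a buffer $W$ fills, its internal edges and its edges to the other active vertices therefore have their original product law, given the past.

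Apply (8) with $z=kt/2$, for which $sz^2/|W|=sh/4$. The output $T$ depends only on the internal edges and the search's own randomness, so (7) applies to its external edges. With conditional probability at least $1-e^{-10\lambda}$,

$$\|\xi_{W\times W}\|_{\rm op}\le kt/2,\qquad |\xi(u,T)|\le t/2\quad\text{for all active }u\notin W.\tag{15}$$

Each run has at most $n$ full buffers. Hence, with probability at least $1-e^{-5\lambda}$, (15) holds at every creation in all three runs, and every call to Lemma E.1 whose hypotheses hold succeeds. We work on this event.

**Lemma E.2 (Routing invariants).** At every scale $t$, each created set is a probe, and the following hold.

1. For active $u$,
$$\delta(u,T)\le3at\ \Longrightarrow\ T\text{ accepts }u\ \Longrightarrow\ \delta(u,T)\le(A-1)t.$$
2. The list $\mathcal L_t(u)$ contains every created probe of scale $t$ with $\delta(u,T)\le3\kappa At$. It contains none with $\delta(u,T)>5\kappa^2At$.
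3. For any vertex $u$, at most $\Gamma$ created probes of scale $t$ have $\delta(u,T)\le12\kappa^2At$.

*Proof.* The claims hold for the root because $\delta\le1$. Assume them at scale $2t$.

All members of a buffer were accepted by the same $T_0$. The buffer thus has diameter at most $4At$, and Lemma E.1 produces a probe $T$ with

$$\delta(T,T_0)\le2At.\tag{16}$$

By (15),

$$\delta(u,T)-(a+1)t\le g(u,T)\le\kappa\delta(u,T)+t.$$

This proves part 1 and the exclusion in part 2.

If $\delta(u,T)\le3\kappa At$, the same display shows that $T$ is near $u$. Moreover, (16) gives $\delta(u,T_0)\le3\kappa A(2t)$, so $T_0\in\mathcal L_{2t}(u)$. This completes part 2.

Suppose $T'$ is created after $T$ at scale $t$. Only one buffer is open at a time, so each $u\in T'$ was routed after $T$ existed. If $\delta(u,T)\le3at$, the preceding argument shows that $T$ was tested and accepted $u$, which is impossible. Hence $\delta(T',T)>3at$, and so $\delta(z_T,z_{T'})>at>t$.

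The centers of the probes in part 3 form a set of diameter at most $26\kappa^2At$. There are therefore at most $\Gamma$ of them. □

### E.4 Proof of Theorem 3.2

**A populated ball survives.** With $C$ large, the hypothesis on $v$ gives $N_v(r)\ge12\Gamma^3b_r$. Consider a buffer at scale $t\ge r$ that meets $B_v(r)$.

- If it becomes full, it creates a probe with $\delta(v,T)\le(4A+1)t$.
- If it is a remainder, it is the only remainder of a probe $T_0$ with $\delta(v,T_0)\le2At$.

By Lemma E.2(3), there are at most $\Gamma$ buffers of each kind. The number of retired vertices of $B_v(r)$ is thus at most

$$\sum_{t\ge r}2\Gamma\cdot\Gamma^2b_t\le\tfrac83\Gamma^3b_r.$$

By (6), $|B_v(r)\cap V_\circ|\ge3\Gamma^3b_r$. Some vertex of this set remains active, and its final home $T^*$ has $\delta(v,T^*)\le Ar$.

**Output.** Use a block not containing $v$. Then $T^*\in\mathcal L_r(v)$. Let $T_v$ maximize $Y(v,T)$ over $\mathcal L_r(v)$. By (15), $\delta(v,T_v)\le(\kappa A+1)r$. Set

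$$U_v=\{w\notin V_\circ:T_v\in\mathcal L_r(w)\}.$$

Lemma E.2(2) gives

$$B_v(r)\setminus V_\circ\subseteq U_v\subseteq B_v(6\kappa^2Ar).$$

Thus $v\in U_v$, and (6) for the other two blocks gives $|U_v|\ge N_v(r)/2$.

For a regular pair $(v,w)$, use a block containing neither vertex. By (3) and (15), $Y(w,T_v)$ is within $r/2+\kappa(\kappa A+1)r$ of $P_{vw}$. Computing it takes $O(\Gamma b_r)$ operations.

**Cost.** Any probe tested against $u$ at scale $t$ has $\delta(u,T)\le10\kappa^2At+2At$. There are at most $\Gamma$ such probes, and each test reads $\Gamma b_t$ entries. Buffer searches read at most $\Gamma^2b_t$ entries per retired vertex. Summing over scales gives $O(n\Gamma^2b_r)$ reads.

By Lemma E.1, the searches take time $\Gamma^{C\log\Gamma}\lambda b_r$ per retired vertex. The distinct clusters have total size at most $3\Gamma n$ and are obtained by inverting the lists. Since $\Gamma\le D^C$, these are the stated bounds. Stopping the algorithm when it exceeds them makes the bounds hold on every outcome. □

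## F Sampled points

*Proof of Corollary 3.3.* Let $t$ be the scale in $[\ell_pr,2\ell_pr)$. Since $n\phi(r)\ge C\lambda$, Chernoff's inequality gives $N_v(t)\ge n\phi(r)/2$ for all $v$, with probability at least $1-e^{-\lambda}$. Hence $\rho_v^*\le t$.

If $\mathcal M$ is bounded and doubling, then $(V,\delta)$ is $D$-doubling with $D$ independent of the sample. Indeed, below diameter $\ell_pr_p$ the two metrics are proportional. For larger diameters, use a fixed finite cover of $\mathcal M$ by sets of $d$-diameter at most $r_p/2$. By (4) we get $\rho_v\le t$, and Theorem 3.2 applies at scale $t$.

For Theorem 3.1, take $U_v=U_v(C't)$ with $C'\ge2\kappa$ large, so that $U_v\supseteq B_v(t)$. Because $r\le c$, the outer $\delta$-radius from either theorem is below $\ell_pr_p$. It therefore corresponds to a $d$-radius $O(r)$, which proves (1).

When $p$ is known, project each link estimate onto $p([0,r_p])$ and invert. This multiplies the error by at most $1/\ell_p$. □

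*Proof of Proposition 3.4.* Let $m_v(t)$ be the $\mu$-mass of $\{y:\ell_p\min\{d(X_v,y),r_p\}\le t\}$. In both parts, the relevant vertices satisfy $m_v(t)\ge ct^\alpha$ for $t\le1$, and $nm_v(r)\ge C\lambda$. By Chernoff's inequality, with probability at least $1-e^{-\lambda}$,

$$N_v(t)\ge nm_v(t)/2,\qquad N_v(Kt)\le3nm_v(Kt)$$

for these vertices and all scales $t\ge r$. By (4),

$$\frac{sN_v(t)t^2}{\Lambda_v(t)}\ge c\,snt^{\alpha+2}\,\frac{m_v(t)}{m_v(Kt)}.\tag{17}$$

In part 1 the last ratio is at least $ct^{\alpha-\beta}$, which gives (5).

For part 2, put $f_j=(\alpha+2)j+\log_2m_1(2^{-j})$, and let $J_x=\{j:f_j=\max_{i\le j}f_i\}$. We have

$$f_0=0,\qquad f_j-f_{j-1}\le\alpha+2,\qquad f_j\ge2j-O(1).$$

The running maximum grows only at members of $J_x$, by at most $\alpha+2$ each time. Hence $J_x$ has lower density at least $2/(\alpha+2)$.

If $r=2^{-j}$ with $j\in J_x$, then $m_1(t)\le(t/r)^{\alpha+2}m_1(r)$ for every scale $t\ge r$. It follows that $m_1(Kt)\le(2Kt/r)^{\alpha+2}m_1(t)$. The right side of (17) is then at least $c\,snr^{\alpha+2}$, which gives (5). □

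## G Bit-flip lower bound: proof of Theorem 3.5

Call $\pi$ *correct* for a configuration if, for each $v$, we have $\pi(v)\ne v$ and the points at $v$ and $\pi(v)$ share their first $j+1$ bits. Let $X^v$ be $X$ with bit $j+1$ of $X_v$ flipped.

Let $\mathbb P$ be the joint law of $(X,\pi)$. Let $\mathbb P_v$ be the joint law of $(X,\pi)$ when the observations are instead generated from $X^v$, and put $\overline{\mathbb P}=n^{-1}\sum_v\mathbb P_v$. Let $\mathcal E$ be the event that $\pi$ is correct for $X$.

**Few flips can be correct.** Suppose $\pi$ is correct for $X^v$. Then $X_v$ and $X_{\pi(v)}$ differ in bit $j+1$. So $\pi$ can be correct for $X^w$ only if $w\in\{v,\pi(v)\}$. Each flip is a measure-preserving involution, and therefore

$$\overline{\mathbb P}(\mathcal E)=\frac1n\,\mathbb E\,\#\{v:\pi\text{ is correct for }X^v\}\le\frac2n.$$

**Each flip carries little information.** Flipping $v$ affects the pair $\{v,w\}$ only if $X_v$ and $X_w$ share their first $j$ bits. It then changes the link value by at most $r/4$. We use the bound

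$$D_{\rm KL}(\operatorname{Ber}(x)\,\|\,\operatorname{Ber}(y))\le\frac{(x-y)^2}{y(1-y)}.$$

Link values lie in $[\frac14,\frac12]$, so an affected pair contributes at most $sr^2/3$. This holds even if the algorithm also sees $\chi_{vw}$.

Let $R_v$ be the number of distinct pairs $\{v,w\}$ read for which $X_v$ and $X_w$ share their first $j$ bits. The chain rule along the adaptive sequence of reads gives $D_{\rm KL}(\mathbb P\|\mathbb P_v)\le sr^2\,\mathbb ER_v/3$. Also $\mathbb ER_v\le nr^\alpha$ and $\sum_v\mathbb ER_v\le2R$.

Convexity, followed by data processing for the event $\mathcal E$, now yields

$$\frac{sr^2}3\min\Big\{nr^\alpha,\frac{2R}n\Big\}\ge D_{\rm KL}(\mathbb P\|\overline{\mathbb P})\ge\mathbb P(\mathcal E)\log\frac n2-\log2\ge\frac13\log\frac n{16}.$$

This proves both inequalities.

**Distance estimators.** Suppose $nr^\alpha\ge8\log n$. The probability that some vertex shares its first $j+1$ bits with no other vertex is at most

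$$ne^{-(n-1)r^\alpha/2}\le1/n<1/6.$$

No distance lies strictly between $2^{-1/\alpha}r$ and $r$. An estimator with the stated accuracy therefore gives a correct $\pi$ with probability at least $1/3$, by sending each vertex to its estimated nearest neighbor. The first part of the theorem applies. □
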